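\documentclass[review,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\begin{frontmatter}

\title{Undecidability of mean and almost sure stability of continuous-time Markov jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
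In this paper, we ask whether the stability of a continuous-time Markov jump linear system can be decided from its coefficients. For even $p$, exponential $p$th mean stability is equivalent to the Hurwitz stability of a single matrix. We prove that, for every odd~$p$, no algorithm decides it, and that no algorithm decides almost sure stability either. Moreover, every effective instability criterion, such as the one based on skew-symmetric Kronecker weights, misses some unstable system. The results hold in a fixed dimension, for rational coefficients and an irreducible Markov process, and without state resets. The proof turns a Diophantine equation into a system with an explicit stochastic Lyapunov function, which dissipates exactly when the equation is solvable.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A central aim in the theory of Markov jump linear systems~\cite{Costa2013} is to read off stability from the system matrices and the transition rates. In continuous time, this aim has been achieved in two situations. Feng et al.~\cite{Feng1992} reduced mean square stability to the Hurwitz stability of one matrix, and their argument extends to all even moments. Ogura and Martin~\cite{Ogura2014} obtained such a reduction for all integer moments of positive systems.

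For odd moments of general systems, the same matrix gives only a sufficient condition for instability. Mei and Ogura~\cite{Mei2018}, following the discrete-time work~\cite{Ogura2016}, strengthened this condition by taking Kronecker sums of the system matrices with matrix weights, and showed that the test improves with the order of the weights. Their work raises the question of whether this test, or any other, can be developed into an exact criterion. The same question arises for almost sure stability.

The negative results in the literature do not answer it. Tsitsiklis and Blondel~\cite{Tsitsiklis1997} showed that the Lyapunov exponent of a discrete-time system cannot be computed. They rely on matrix products that vanish, whereas transition matrices in continuous time are invertible. Blondel and Tsitsiklis~\cite{Blondel2000} proved that boundedness under arbitrary switching is undecidable, and a continuous-time counterpart appeared recently~\cite{Uniform2026}. Closest to mean stability are the theorems of Protasov~\cite{Protasov2010} on common invariant cones, which he characterized by the growth of the first moment, and of Kiefer~\cite{Kiefer2018} on the $L^1$ distance of hidden Markov models. In the reductions of~\cite{Blondel2000,Protasov2010,Kiefer2018}, a solution of the encoded problem \emph{increases} the quantity of interest. Exponential stability can be confirmed on a finite horizon, and so its undecidability requires a solution to \emph{decrease} the growth rate. There is a second obstacle in continuous time. When no solution exists, the growth rate must be exactly zero, although the holding times are random and the state is never reset. The recent undecidability theorems for polynomial vector fields~\cite{Korda2026,Shevchenko2026} concern deterministic nonlinear systems.

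In this paper, we show that exponential $p$th mean stability of continuous-time Markov jump linear systems is decidable if and only if $p$ is even, and that almost sure stability is undecidable. Like~\cite{Mei2018}, we work with an auxiliary system obtained by multilinear algebra; ours is an exterior power of a quaternionic system. The decrease of the growth rate comes from the sign of the fundamental solution of the iterated Laplacian in dimensions three and four. Exactness comes from transition rates that balance a finite family of polynomial densities. This step starts from the classical fact that random contractions towards the vertices of a simplex preserve a Dirichlet distribution~\cite{Sethuraman1994}.

The main result is stated in Section~\ref{sec:main}. Section~\ref{sec:kernel} introduces the kernel from which the Lyapunov function is built. We construct the system in Section~\ref{sec:construction} and determine its stability in Section~\ref{sec:proof}.

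\subsection{Mathematical preliminaries}

We write $\lVert\cdot\rVert$ for the Euclidean norm and the induced matrix norm, $e_a$ for a standard unit vector, and $\one$ for the vector of ones. The Kronecker product and sum are $\otimes$ and $\oplus$. For a multi-index~$\alpha$ we put $|\alpha|=\sum_a\alpha_a$ and $t^\alpha=\prod_a t_a^{\alpha_a}$.

Let $\HH$ be the algebra of quaternions, with basis $1,\ii,\mathbf j,\mathbf k$, and let $M^*$ be the conjugate transpose of a quaternionic matrix~$M$. We call $M$ rational if all its real components are rational. Scalars act on columns from the right. Left multiplication by~$M$ is a real linear map, whose matrix we denote by~$M_\RR$. For square~$M$ we have $\det M_\RR\geq0$, and we define
\[
\Det M=(\det M_\RR)^{1/4}.
\]
For a single quaternion this is its modulus. From the real determinant, $\Det$ inherits multiplicativity, the product rule for block triangular matrices, and the identity $\Det(I+M_1M_2)=\Det(I+M_2M_1)$. If $\dot\Gamma=\Gamma M$ and $\Gamma(0)=I$, then $(d/dt)\log\Det\Gamma=\re\tr M$.

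We use P\'olya's theorem for two groups of variables.

\begin{lemma}[\cite{Polya1928}]\label{lem:polya}
Let $f(s,t)$ be a real polynomial that is homogeneous in~$s$ and homogeneous in~$t$. Assume $f(s,t)>0$ for all nonzero nonnegative vectors $s$ and~$t$. Then $(\sum_a s_a)^L(\sum_b t_b)^Lf(s,t)$ has nonnegative coefficients for all large~$L$.
\end{lemma}

P\'olya's proof applies unchanged: after division by the two multinomial coefficients, the coefficient of $s^\alpha t^\beta$ equals $f(\alpha/|\alpha|,\beta/|\beta|)+O(1/L)$ uniformly.

Let $\Omega$ be a convex body and $\tau$ a positive integer. By the Remez inequality~\cite{Brudnyi1973}, there is a constant~$c$ such that $\{z\in\Omega:|f(z)|\leq s\max_\Omega|f|\}$ has measure at most $cs^{1/\tau}$ for all nonzero polynomials~$f$ of degree at most~$\tau$. By uniform integrability, $f\mapsto\log|f|$ is therefore a continuous map from these polynomials to $L^1(\Omega)$.

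A set of finite inputs is \emph{semidecidable} if some algorithm halts exactly on its elements. We call an integer polynomial \emph{solvable} if it has a zero in the nonnegative integers. The negative solution of Hilbert's tenth problem has the following form.

\begin{lemma}[\cite{Matiyasevich1993}]\label{lem:mrdp}
There are positive integers $l$ and $\tau$ such that the set of unsolvable integer polynomials in $l$ variables of degree at most~$\tau$ is not semidecidable.
\end{lemma}

\section{Undecidability}\label{sec:main}

Subsection~\ref{sec:mjls} fixes the stability notions and recalls the known criteria. Subsection~\ref{sec:result} contains the main theorem and its consequences.

\subsection{Markov jump linear systems}\label{sec:mjls}

Let $A_1,\dots,A_N\in\RR^{n\times n}$, and let $r$ be a Markov process on $\{1,\dots,N\}$ with infinitesimal generator $Q=[q_{ij}]$. We consider the system
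\[
\Sigma:\ \frac{dx}{dt}=A_{r(t)}x(t),\quad x(0)=x_0 .
\]
We call $\Sigma$ \emph{rational} if $A_1,\dots,A_N$ and $Q$ have rational entries.

\begin{definition}
Let $p$ be a positive integer. The system $\Sigma$ is \emph{exponentially $p$th mean stable} if, for some $C,\beta>0$, we have $\EE[\lVert x(t)\rVert^p]\leq Ce^{-\beta t}\lVert x_0\rVert^p$ for all $x_0$, $r(0)$, and $t\geq0$. It is \emph{almost surely stable} if $x(t)\to0$ with probability one for all $x_0$ and $r(0)$.
\end{definition}

Let $x^{[p]}$ be the vector of monomials of degree~$p$ in~$x$, and let $A_{[p]}$ be the matrix that governs $x^{[p]}$ when $\dot x=Ax$. For matrices $W_1,\dots,W_N\in\RR^{m\times m}$, define
\[
\hat{\mc T}=Q^\top\otimes I+\diag\big((W_1\oplus A_1)_{[p]},\dots,(W_N\oplus A_N)_{[p]}\big).
\]

\begin{proposition}[{\cite[Theorem~1]{Mei2018}}]\label{prop:mei}
If $\hat{\mc T}$ is not Hurwitz stable for some skew-symmetric weights $W_1,\dots,W_N$, then $\Sigma$ is not exponentially $p$th mean stable.
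\end{proposition}

For $m=1$ and $W_i=0$, the matrix $\hat{\mc T}$ governs $\EE[e_{r(t)}\otimes x(t)^{[p]}]$; see~\cite{Ogura2014}. If $p$ is even, then $\lVert x\rVert^p$ is a linear function of~$x^{[p]}$. Hence the Hurwitz stability of this one matrix is necessary and sufficient, and the Routh--Hurwitz test decides stability.

\subsection{Main result}\label{sec:result}

Our main result excludes any such test in the remaining cases.

\begin{theorem}\label{thm:main}
Consider either exponential $p$th mean stability for a fixed odd~$p$, or almost sure stability. There is a dimension~$n$ such that, among the rational systems~$\Sigma$ of dimension~$n$ with an irreducible generator, the set of systems that are not stable is not semidecidable. In particular, stability is undecidable.
\end{theorem}

The proof also covers almost sure stability defined by exponential convergence. Together with Subsection~\ref{sec:mjls}, the theorem gives a dichotomy.

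\begin{corollary}
Let $p$ be a positive integer. Exponential $p$th mean stability of rational continuous-time Markov jump linear systems is decidable if and only if $p$ is even.
\end{corollary}

The theorem also limits infinite hierarchies of instability criteria. If each level can be checked by an algorithm, uniformly in the level, then the systems detected at some level form a semidecidable set. The hierarchy must therefore miss an unstable system. For example, the hypothesis of Proposition~\ref{prop:mei} is decidable for each order~$m$ by Tarski's theorem. We obtain the following.

\begin{corollary}
For every odd~$p$, there is a rational system that is not exponentially $p$th mean stable, although $\hat{\mc T}$ is Hurwitz stable for all skew-symmetric weights of all orders.
\end{corollary}

The next example shows the sign effect on which the proof rests.

\begin{example}
Let $\omega$ be a uniformly distributed unit vector and put $s=\lVert y\rVert$. On the real line, $\EE[\lVert y+\omega\rVert]$ equals $1$ for $s\leq1$ and is \emph{larger} than this polynomial for $s>1$. In $\RR^3$, it equals $1+s^2/3$ for $s\leq1$ and is \emph{smaller} than this polynomial, by $(s-1)^3/(3s)$, for $s>1$.
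\end{example}

We will construct a Lyapunov function that is conserved in the mean on a certain region and, as in the three-dimensional case, has a negative drift outside it. The state will be able to leave the region if and only if a given polynomial is solvable.

\section{Quaternionic kernel}\label{sec:kernel}

From now on, $p$ is odd or zero, and $p=0$ stands for almost sure stability. We fix an integer $d\geq2$ and treat both cases together, with the following notation:
\[
\begin{array}{c|cccc}
 & \KK & \mc X & h(s) & k\\ \hline
p\text{ odd} & \{\zeta\in\HH:\zeta^*=-\zeta\} & \{X\in\HH^{d\times d}:X^*=-X\} & s^p & (3p+3)/2\\
p=0 & \HH & \HH^{d\times d} & \log s & 2
\end{array}
\]
Let $\Delta_\zeta$ be the Laplacian on~$\KK$. In $\RR^3$ we have $\Delta_\zeta|\zeta|^j=j(j+1)|\zeta|^{j-2}$ for $j\geq1$, and $\Delta_\zeta|\zeta|^{-1}=-4\pi\delta_0$. In $\RR^4$ we have $\Delta_\zeta\log|\zeta|=2|\zeta|^{-2}$ and $\Delta_\zeta|\zeta|^{-2}=-4\pi^2\delta_0$. Hence, in both cases, for each $c>0$ there is $c'>0$ such that
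\begin{equation}\label{eq:fundamental}
\Delta_\zeta^k\,h(c|\zeta-\zeta_0|^3)=-c'\delta_{\zeta_0}\qquad(\zeta_0\in\KK)
\end{equation}
as distributions.

\subsection{Frames and Riccati equations}

A \emph{frame} is a matrix $\Xi=[Y\ \xi]\in\HH^{2d\times(d+1)}$ with independent columns, where $Y$ has $d$ columns. We write $Y_1$ and $Y_2$ for the upper and lower halves of~$Y$. For odd~$p$ we also require
\begin{equation}\label{eq:isotropy}
Y_1^*Y_2+Y_2^*Y_1=0 .
\end{equation}
Let $x(\Xi)\in\bigwedge^{4d+1}\RR^{8d}$ be the exterior product of the $4d$ columns of $Y_\RR$ and the vector~$\xi$. The set of all $x(\Xi)$ is denoted by~$\mc M$. It is closed under positive scaling and does not contain~$0$. Gram--Schmidt orthonormalization preserves frames and multiplies $x(\Xi)$ by a positive number. Therefore the unit vectors in $\mc M$ form a compact set.

For $D\in\HH^{d\times d}$ and $B,C\in\mc X$, let
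\begin{equation}\label{eq:H}
H=H(D,C,B)=\begin{bmatrix}-D^*&C\\B&D\end{bmatrix}.
\end{equation}
For odd~$p$, the left-hand side of~\eqref{eq:isotropy} is constant along $\dot Y=HY$. Thus $e^{tH}$ maps frames to frames. Let $H^\wedge$ be the $(4d+1)$th additive compound of $H_\RR$, so that $e^{tH^\wedge}x(\Xi)=x(e^{tH}\Xi)$. If $g$ is a product of such exponentials and $x=x(\Xi)$, we write $gx=x(g\Xi)$.

For $z=(X,w)\in\mc X\times\HH^{1\times(d-1)}$, put
\[
\eta=[1\ \ w],\qquad R(X)=[I\ \ X],\qquad \hat R(z)=\begin{bmatrix}I&X\\0&\eta\end{bmatrix}.
\]
Our kernel is
\begin{equation}\label{eq:K}
K(x(\Xi),z)=\big(\Det R(X)Y\big)^3\,\Det\hat R(z)\Xi .
\end{equation}
With the matrix~\eqref{eq:H} we associate the polynomial vector field $F_H(z)=(\dot X,\dot w)$ given by
\begin{equation}\label{eq:riccati}
\dot X=C+XD+D^*X-XBX,\qquad [0\ \ \dot w]=\eta(D-BX)-\omega\eta,
\end{equation}
where $\omega$ is the first entry of $\eta(D-BX)$. We also define the polynomial $\gamma_H(z)=4\re\tr(XB-D^*)+\re\omega$.

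\begin{lemma}\label{lem:kernel}
The following statements hold.
\begin{enumerate}[(i)]
\item There is a real polynomial matrix~$Z$ such that $K(x,z)=\lVert Z(z)x\rVert$. For each $x\in\mc M$, the polynomial $K(x,\cdot)^2$ is not identically zero.
\item If the solution $X(\cdot)$ of the first equation in~\eqref{eq:riccati} exists on $[0,t]$, then $R(X(0))e^{tH}=\Gamma R(X(t))$ for an invertible matrix~$\Gamma$.
\item The derivative of $K^2$ along $\dot x=H^\wedge x$ equals $F_H\cdot\nabla_zK^2+2\gamma_HK^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $R(X)Y$ is invertible for some $X\in\mc X$. After multiplying $Y$ from the right by an invertible matrix, we may assume $Y_2=[V\ 0]$ with $V^*V=I$. Write $Y_1=[V_1\ V_2]$ accordingly. Then $V_2$ has independent columns, and $R(X)Y=[V_1+XV\ \ V_2]$. If $p=0$, the block $XV$ is arbitrary and the claim follows. If $p$ is odd, then \eqref{eq:isotropy} gives $V^*V_2=0$, and $X=sV\ii V^*$ works for large~$s$. Since $\det(R(X)Y)_\RR$ is a polynomial, $R(X)Y$ is invertible for a dense set of~$X$.

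For such an $X$, replace $\xi$ by $\xi'=\xi-Y(R(X)Y)^{-1}R(X)\xi$. This changes neither $x(\Xi)$ nor the right-hand side of~\eqref{eq:K}. Since $\xi'\neq0$ and $R(X)\xi'=0$, the lower half $\xi_2'$ of~$\xi'$ is nonzero. The matrix $\hat R(z)[Y\ \xi']$ is block triangular, so
\[
K=\det(R(X)Y)_\RR\;|\eta\xi_2'| .
\]
This is nonzero for some~$w$. It is also the Euclidean norm of the four minors of $\hat R(z)_\RR[Y_\RR\ \xi']$ formed by the first $4d$ rows and one further row. By the Cauchy--Binet formula, these minors are linear in $x(\Xi)$ and polynomial in~$z$. The equality extends to all~$X$ by continuity, which proves~(i).

Direct multiplication shows that, along~\eqref{eq:riccati},
\[
\hat RH=\begin{bmatrix}XB-D^*&0\\ \eta B&\omega\end{bmatrix}\hat R+\frac{d\hat R}{dt}.
\]
Call the triangular matrix~$M$, and let $\dot{\hat\Gamma}=\hat\Gamma M$ with $\hat\Gamma(0)=I$. Then $\hat R(z(0))e^{tH}=\hat\Gamma(t)\hat R(z(t))$. The first block row of this computation does not involve~$w$ and gives~(ii). Taking $\Det$, we obtain
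\[
K(e^{tH}x,z(0))=\exp\Big(\int_0^t\gamma_H(z(s))\,ds\Big)K(x,z(t))
\]
for small~$|t|$, which gives~(iii).
\end{proof}

\subsection{Dissipation}

For a function $f(X,w)$, define
\[
(\Delta f)(X,w)=\Delta_\zeta f(X+\eta^*\zeta\eta,w)\big|_{\zeta=0},\qquad\zeta\in\KK .
\]
Let $S\subset\mc X$ and $S'\subset\HH^{1\times(d-1)}$ be simplices that contain the origin in their interiors, and put $\Omega=S\times S'$. Let $\phi$ be a $C^{2k}$ function on~$\mc X$ that is positive in the interior of~$S$ and zero elsewhere. We define
\begin{equation}\label{eq:psi}
\psi(x)=-\int_\Omega h(K(x,z))\,\Delta^k\phi(z)\,dz,\qquad x\in\mc M .
\end{equation}
By Lemma~\ref{lem:kernel}(i), and by the Remez inequality if $p=0$, the map $x\mapsto h(K(x,\cdot))$ is continuous from $\mc M$ to $L^1(\Omega)$. So $\psi$ is continuous. Also, $\psi(sx)=s^p\psi(x)$ for $s>0$; for $p=0$ this follows from $\int_\Omega\Delta^k\phi=0$.

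\begin{proposition}\label{prop:psi}
Let $x=x([Y\ \xi])\in\mc M$. Then $\psi(x)\geq0$, and the following statements hold.
\begin{enumerate}[(i)]
\item If $R(X)Y$ is invertible for all $X\in S$, then $\psi(x)=0$.
\item If $\Det R(X)Y=c\,|y^*Xy|$ for all $X\in\mc X$, where $c>0$ and $y\in\RR^d$ has first entry~$1$, then $\psi(x)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For fixed~$w$, every element of $\mc X$ is uniquely of the form $X'+\eta^*\zeta\eta$ with $X'_{11}=0$ and $\zeta\in\KK$, and this change of variables has Jacobian one. We call the set obtained by fixing $(X',w)$ a \emph{fiber}.

Moving along a fiber adds a left multiple of the last row of~$\hat R$ to the other rows. Hence $\Det\hat R(z)\Xi$ is constant on each fiber. Suppose that $K$ does not vanish identically on a fiber, and take a point $(X,w)$ of it at which $M=R(X)Y$ is invertible. Then
\[
\Det R(X+\eta^*\zeta\eta)Y=\Det(M+\eta^*\zeta\eta Y_2)=|1+\zeta s|\Det M,\qquad s=\eta Y_2M^{-1}\eta^* .
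\]
We have $s\in\KK$. Indeed, for odd~$p$, equation~\eqref{eq:isotropy} and $X^*=-X$ give $M^*Y_2+Y_2^*M=0$, so that $Y_2M^{-1}$ is skew-Hermitian. Consequently, on this fiber, $K$ is either a positive constant or of the form $c|\zeta-\zeta_0|^3$ with $c>0$ and $\zeta_0\in\KK$.

By Lemma~\ref{lem:kernel}(i), this description applies to almost every fiber. A fiber of the first kind contributes zero to~\eqref{eq:psi}. By~\eqref{eq:fundamental}, a fiber of the second kind contributes a positive multiple of the value of~$\phi$ at the point where $R(\cdot)Y$ is singular. This proves $\psi(x)\geq0$ and~(i).

In case~(ii), the singular point of the fiber of $(X',w)$ is given by $y^*X'y+(\eta y)^*\zeta(\eta y)=0$. For $(X',w)$ near the origin, this equation has a small solution $\zeta\in\KK$, and $\phi$ is positive at the corresponding point. Hence a set of fibers of positive measure contributes positively.
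\end{proof}

\section{Construction}\label{sec:construction}

In this section, we construct a rational system~$\Sigma_P$ from an integer polynomial~$P$ in $l$ variables of degree at most~$\tau$.

\subsection{System matrices}

The first step is a variant of Richardson's encoding~\cite{Richardson1968}. Laczkovich~\cite{Laczkovich2003} showed that the constant~$\pi$ can be avoided in such encodings. We include a proof of the form that we need.

\begin{lemma}\label{lem:encoding}
From $P$ one can compute commuting rational matrices $M_0^0,\dots,M_l^0$, a rational row~$v^0$, and a rational column~$u^0$, of sizes depending only on $l$ and~$\tau$, such that
\[
f(t)=v^0e^{t_0M_0^0}\cdots e^{t_lM_l^0}u^0
\]
is positive at some $t\in[0,\infty)^{l+1}$ if and only if $P$ is solvable.
\end{lemma}

\begin{proof}
Let $\tilde P(t)=t_0^\tau P(t_1/t_0,\dots,t_l/t_0)$. Compute a positive integer~$c$ such that $\lVert\nabla\tilde P(t')\rVert^2\leq c(1+\lVert t\rVert^2)^\tau$ whenever $\lVert t'-t\rVert\leq1$. Define
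\[
f(t)=1-\tilde P(t)^2-4(t_0-3)^2-4c(1+\lVert t\rVert^2)^\tau\sum_{j=0}^l\sin^2t_j .
\]
If $P(y)=0$ for a nonnegative integer vector~$y$, then $f(\pi,\pi y)=1-4(\pi-3)^2>0$. Conversely, suppose $f(t)>0$ with $t\geq0$, and let $t'\geq0$ be a nearest point of $\pi\mathbb Z^{l+1}$. Then $t'_0=\pi$ and
\[
\lVert t-t'\rVert^2\leq4\sum_j\sin^2t_j<c^{-1}(1+\lVert t\rVert^2)^{-\tau}.
\]
Hence $|\tilde P(t')|<|\tilde P(t)|+1<2$. Since $\tilde P(t')$ is $\pi^\tau$ times a value of $P$ at nonnegative integers, that value is zero.

The function $f$ lies in the space whose basis consists of the monomials of degree at most~$2\tau$, each multiplied by $1$, $\cos2t_j$, or $\sin2t_j$. Let $M_j^0$ represent $\partial/\partial t_j$ on this space, let $u^0$ represent~$f$, and let $v^0$ represent evaluation at the origin.
\end{proof}

We take $d-1$ to be the order of these matrices. For a rational $\epsilon>0$, let
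\[
M_j=-I+\epsilon M_j^0,\qquad v=[1\ \ \epsilon v^0],\qquad u=\begin{bmatrix}1\\ \epsilon u^0\end{bmatrix},\qquad X_+=v^*\ii v .
\]
Let $\mc G$ be the semigroup of the matrices $G=\diag(1,e^{t_0M_0}\cdots e^{t_lM_l})$ with $t\geq0$. Since $vGu=1+\epsilon^2e^{-(t_0+\dots+t_l)}f(\epsilon t)$, we have
\begin{equation}\label{eq:solvable}
P\text{ is solvable}\iff vGu>1\text{ for some }G\in\mc G .
\end{equation}

Let $X_a$ and $w_b$ be the vertices of rational simplices $S$ and~$S'$, and let $\lambda_a(X)$ and $\mu_b(w)$ be the corresponding barycentric coordinates. For a rational $\kappa>0$ and
\[
D_b=\begin{bmatrix}0&w_b\\0&-I\end{bmatrix},\qquad D_u=ue_1^\top-I,
\]
we introduce the following matrices, which we call \emph{modes}:
\begin{align*}
H_a&=H(-\tfrac12I,\,X_a,\,0)&&\text{(vertex modes of $S$)},\\
H'_b&=H(D_b-\kappa I,\,0,\,0)&&\text{(vertex modes of $S'$)},\\
H^{\mathrm c}_j&=H(\diag(0,M_j),\,0,\,0)&&\text{(computing modes)},\\
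H_+&=H(-\tfrac12I,\,X_+,\,0)&&\text{(loading mode)},\\
H_{\mathrm f}&=H(-\tfrac12I+\kappa D_u,\,0,\,u\ii u^*)&&\text{(feedback mode)}.
\end{align*}
By~\eqref{eq:riccati}, the fields of $H_a$ and $H_+$ are $(X_a-X,0)$ and $(X_+-X,0)$. For $H'_b$ we have $\dot w=w_b-w$, and for $H^{\mathrm c}_j$ we have $\dot w=wM_j$. Except for the feedback mode, the fields are affine and $\gamma_H$ is constant.

Let $\mc C$ be the set of nonnegative rational combinations of the monomials $\lambda^\alpha\mu^\beta$. By homogenization and Lemma~\ref{lem:polya}, every rational polynomial that is positive on $\Omega$ belongs to~$\mc C$. We say that a mode $H$ is \emph{inward} at a barycentric coordinate~$\nu$ if
\[
F_H\cdot\nabla\nu\in\mc C+\QQ\nu .
\]
This holds if $F_H\cdot\nabla\nu>0$ on the facet $\Omega\cap\{\nu=0\}$, because then $F_H\cdot\nabla\nu+c\nu>0$ on $\Omega$ for large~$c$.

\begin{lemma}\label{lem:parameters}
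One can compute $S$, $S'$, $\kappa$, and $\epsilon$ such that the origin is interior to~$\Omega$ and the following conditions hold.
\begin{enumerate}[(i)]
\item The computing modes and the feedback mode are inward at every $\lambda_a$ and~$\mu_b$.
\item $F_{H'_b}\cdot\nabla\lambda_a>0$ on the facet $\lambda_a=0$, for all $a$ and~$b$.
\item $X_+-\eta^*\ii\eta$ is interior to $S$ for all $w\in S'$.
\item $\lVert X\rVert\leq1/4$ on $S$, $\kappa\geq4\lVert D_b\rVert$, $M_j+M_j^\top$ is negative semidefinite, and $\lVert\epsilon u^0\rVert,\lVert\epsilon v^0\rVert\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Decompose $\mc X=\KK\times\mc X_1\times\mc X_2$ into the entry $X_{11}$, the rest of the first row and column, and the lower right block. Let $d_j=\dim\mc X_j$. For $D=\diag(0,M_j)$, the map $X\mapsto XD+D^*X$ vanishes on~$\KK$ and preserves $\mc X_1\times\mc X_2$. At $\epsilon=0$ it acts as $-1$ on $\mc X_1$ and as $-2$ on~$\mc X_2$.

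Partition a set of $J=1+d_1+d_2$ indices into $d_1+1$ nonempty groups. Let $\Pi_0$ and $\Pi_1$ be the matrices that average a vector in $\RR^J$ over all indices and within each group, respectively. The matrix $\Theta_0=\Pi_0+\Pi_1-2I$ has positive off-diagonal entries, and $\Theta_0\one=0$. On $\one^\perp$ it is diagonalizable over~$\QQ$, with eigenvalues $-1$ and $-2$ of multiplicities $d_1$ and~$d_2$. We can therefore choose rational linear coordinates $y\in\one^\perp$ on $\mc X_1\times\mc X_2$ in which each computing mode reads $\dot y=\Theta y$, where $\Theta\one=0$ and $\Theta\to\Theta_0$ as $\epsilon\to0$.

Let $\nu_0,\dots,\nu_{\dim\KK}$ be the barycentric coordinates of a rational simplex in~$\KK$ with the origin in its interior. We define $S$ by the barycentric coordinates
\[
\nu_j(X_{11})\quad(1\leq j\leq\dim\KK),\qquad y_j+\nu_0(X_{11})/J\quad(1\leq j\leq J).
\]
These $1+\dim\mc X$ affine functions sum to one, determine~$X$, and are positive at the origin. Under a computing mode, the first group is constant and the second group evolves by the matrix~$\Theta$. So the computing modes are inward at every~$\lambda_a$ for small~$\epsilon$. This remains true if $S$ is scaled about the origin.

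Now consider the feedback mode at $\epsilon=0$, where $D_u=\diag(0,-I)$ and
\[
\dot X=-X+\kappa(XD_u+D_u^*X)-Xu\ii u^*X .
\]
On the facet $\lambda_a=0$, the first term contributes $\lambda_a(0)>0$ to $\dot\lambda_a$, and the second contributes a nonnegative amount. The contribution of the third tends to zero as $S$ shrinks. We fix $S$ so small that the sum is positive for all $\kappa\geq0$, and that $\lVert X\rVert\leq1/4$ on~$S$.

Next we fix $S'$ so small that (iii) holds at $\epsilon=0$. At $\epsilon=0$, the feedback mode has $\dot w=-\kappa w+O(1)$ on~$\Omega$ as $\kappa\to\infty$, and $H'_b$ has $\dot X=-2\kappa X+O(1)$. We fix $\kappa\geq4\max_b\lVert D_b\rVert$ so large that (ii) holds and that the feedback mode has $\dot\mu_b>0$ on each facet $\mu_b=0$. The computing modes also have the latter property at $\epsilon=0$, where $\dot w=-w$. All the strict inequalities persist for small~$\epsilon$, and then (iv) holds as well.

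Each choice is subject to polynomial inequalities, which can be checked by Tarski's theorem. It can therefore be found by search.
\end{proof}

\subsection{Transition rates}

For a mode $H$ and a polynomial~$\rho$, let
\[
\mc D_H\rho=\dv(\rho F_H)-p\gamma_H\rho .
\]
We say that $(H,\rho)$ has \emph{no flux} if the normal component of $\rho F_H$ vanishes on every facet of~$\Omega$. Integrals are taken in rational coordinates, so that rational polynomials have rational integrals over~$\Omega$. The following proposition is the source of the exact growth rate.

\begin{proposition}\label{prop:balance}
One can compute an irreducible rational generator $Q=[q_{ij}]$, a state~$i_+$, a function~$\phi$ as in~\eqref{eq:psi}, and, for each state~$i$, a matrix $H_{(i)}$ and a polynomial $\rho_i\in\mc C$ with the following properties. Each $H_{(i)}$ is a mode or zero, and every mode occurs. Each pair $(H_{(i)},\rho_i)$ has no flux, and $\int_\Omega\rho_i=1$. With $\sigma_i=-\int_\Omega\gamma_{H_{(i)}}\rho_i$, we have on~$\Omega$
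\begin{equation}\label{eq:balance}
\mc D_{H_{(i)}}\rho_i-p\sigma_i\rho_i+\delta_{i,i_+}\Delta^k\phi=\sum_jq_{ij}\rho_j .
\end{equation}
\end{proposition}

The loading mode does not preserve~$\Omega$. The next lemma shows that the term $\Delta^k\phi$ compensates for this.

\begin{lemma}\label{lem:loading}
One can compute a function $\phi$ as in~\eqref{eq:psi} and a nonzero $\rho_+\in\mc C$ such that $(H_+,\rho_+)$ has no flux and $\mc D_{H_+}\rho_++\Delta^k\phi\in\mc C+\QQ\rho_+$ on~$\Omega$.
\end{lemma}

\begin{proof}
We regard a homogeneous polynomial~$f$ in the variables $\lambda_a$ as a function of~$X$, and write $\partial=(\partial/\partial\lambda_a)_a$. Put $s(t)=\sum_at_a$, $\ell(t)=\sum_a\lambda_a(X_+)t_a$, and
\[
\Lambda(w,t)=\sum_\iota\Big(\sum_at_a\big(\lambda_a(\eta^*\iota\eta)-\lambda_a(0)\big)\Big)^2,
\]
where $\iota$ runs through the standard basis of~$\KK$. The chain rule and Euler's identity give
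\begin{equation}\label{eq:symbols}
\Delta^kf=\Lambda(w,\partial)^kf,\qquad \mc D_{H_+}f\in\ell(\partial)f+\QQ f .
\end{equation}

Let $w\in S'$, $t\geq0$, and $s(t)=1$. If $\Lambda(w,t)=0$, then the affine function $\sum_at_a\lambda_a$ takes the same value at $X_+$ and at $X_+-\eta^*\ii\eta$. By Lemma~\ref{lem:parameters}(iii), this implies $\ell(t)>0$. By compactness, there is a rational $\theta>0$ such that
\[
\chi(w,t)=\Lambda(w,t)^k+\theta\,\ell(t)s(t)^{2k-1}
\]
is positive for all such $w$ and~$t$. We homogenize $\chi$ in the coordinates~$\mu_b$ and apply Lemma~\ref{lem:polya}. For some~$L$, the polynomial $s(t)^L\chi(w,t)$ is then a nonnegative rational combination of the terms $t^\alpha\mu(w)^\beta$. Both $\theta$ and $L$ can be found by search.

On $S$, define
\[
f_0=\prod_a\lambda_a^{L+2k+1},\qquad\phi=s(\partial)^Lf_0,\qquad\rho_+=\theta\,s(\partial)^{2k-1}\phi .
\]
The polynomials $\phi$ and $\rho_+$ are nonzero and have nonnegative coefficients. Since $\phi$ is divisible by $\prod_a\lambda_a^{2k+1}$, its extension by zero is of class~$C^{2k}$, and $\rho_+$ vanishes on the boundary of~$S$. As $\dot w=0$ for the loading mode, there is no flux. Finally, \eqref{eq:symbols} shows that $\mc D_{H_+}\rho_++\Delta^k\phi$ differs by a rational multiple of~$\rho_+$ from $s(\partial)^L\chi(w,\partial)f_0$, which belongs to~$\mc C$.
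\end{proof}

We can now choose the transition rates.

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
We first construct nonzero $\rho_i\in\mc C$, without normalization, together with rational relations
\begin{equation}\label{eq:relation}
\mc D_{H_{(i)}}\rho_i+\delta_{i,i_+}\Delta^k\phi=\sum_jc_{ij}\rho_j,\qquad c_{ij}\geq0\quad(j\neq i).
\end{equation}
We say that there is an edge from $i$ to $j\neq i$ if $c_{ij}>0$.

There are two kinds of states. The \emph{special} states are the state~$i_+$, which carries $(H_+,\rho_+)$, and one state for each computing mode and for the feedback mode, which carries $\rho=\lambda^\one\mu^\one$. For the latter states there is no flux, and
\[
\mc D_H\rho=\sum_\nu\frac\rho\nu\,F_H\cdot\nabla\nu+(\dv F_H-p\gamma_H)\rho\in\mc C+\QQ\rho,
\]
where $\nu$ runs through all barycentric coordinates. Here we used Lemma~\ref{lem:parameters}(i) and the fact that every rational polynomial lies in $\mc C+\QQ$. Thus, for each special state, the left-hand side of~\eqref{eq:relation} is the sum of an element of~$\mc C$ and a multiple of~$\rho_i$. By adding and subtracting~$\rho_i$, we may assume that this element of $\mc C$ is nonzero. Choose an integer~$L$ that bounds the number of vertices of~$S$, and also bounds $|\alpha|$ and $|\beta|$ for all monomials in these elements and in the special densities.

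The \emph{ordinary} states are the pairs $(\alpha,\beta)$ with $|\alpha|,|\beta|\leq L$. The state $(\alpha,\beta)$ carries $\rho=\lambda^\alpha\mu^\beta$. By the choice of~$L$, each special state has a relation~\eqref{eq:relation} with an edge to an ordinary state. For the ordinary states we distinguish four cases.

\emph{Case 1: $\alpha=\one$ and $\beta\neq0$.} Choose $b$ with $\beta_b>0$ and use the mode~$H'_b$. It satisfies $\dot\mu_{b'}=\delta_{b,b'}-\mu_{b'}$. It also satisfies $\dot\lambda_a=\sum_{a'}\Theta_{aa'}\lambda_{a'}$, where $\Theta_{aa'}$ is the value of $\dot\lambda_a$ at~$X_{a'}$. This value is positive for $a'\neq a$ by Lemma~\ref{lem:parameters}(ii). Hence
\[
\mc D_{H'_b}\rho\in\beta_b\lambda^\one\mu^{\beta-e_b}+\sum_{a\neq a'}\Theta_{aa'}\lambda^{\one-e_a+e_{a'}}\mu^\beta+\QQ\rho .
\]
This is a relation~\eqref{eq:relation} with an edge to $(\one,\beta-e_b)$. The density vanishes on the facets $\lambda_a=0$ and $\mu_b=0$, and the field is tangent to the other facets.

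\emph{Case 2: $\alpha\neq0$, and Case 1 does not apply.} Choose $a$ with $\alpha_a>0$ and use the mode~$H_a$. Then $\mc D_{H_a}\rho\in\alpha_a\lambda^{\alpha-e_a}\mu^\beta+\QQ\rho$, which gives an edge to $(\alpha-e_a,\beta)$. The density vanishes on the facet $\lambda_a=0$, and the field is tangent to the other facets.

\emph{Case 3: $\alpha=0$ and $\beta\neq0$.} Use $H=0$ and the relation $0=-\mu^\beta+(\sum_a\lambda_a)^{|\one|}\mu^\beta$, where $|\one|$ is the number of vertices of~$S$. Its expansion includes an edge to $(\one,\beta)$.

\emph{Case 4: $\alpha=0$ and $\beta=0$.} Use $H=0$. The expansion of $1=(\sum_a\lambda_a)^L(\sum_b\mu_b)^L$ contains every monomial with $|\alpha|=|\beta|=L$ with a positive coefficient, and every $\rho_j$ is a combination of these monomials. Therefore $1-\theta\sum_{j\neq(0,0)}\rho_j$ is a nonnegative combination of them for a small rational $\theta>0$. This gives a relation with an edge to every other state.

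Following the indicated edges, we can go from any state to $(0,0)$. Indeed, if $\beta\neq0$, then Cases 2 and~3 lead to $(\one,\beta)$ and Case~1 leads on to $(\one,0)$. If $\beta=0$, then Case~2 leads to $(0,0)$. So the graph is strongly connected. The modes $H_a$ and $H'_b$ occur at the states $(e_a,0)$ and $(\one,e_b)$.

We now divide each $\rho_i$ by its integral, and divide $\phi$ by the integral of~$\rho_+$. This preserves the form of~\eqref{eq:relation} and the signs of its coefficients. Define $q_{ij}=c_{ij}-p\sigma_i\delta_{i,j}$, so that \eqref{eq:balance} holds. The integral of the left-hand side of~\eqref{eq:balance} is zero, by the absence of flux, the definition of~$\sigma_i$, and $\int_\Omega\Delta^k\phi=0$. Hence $\sum_jq_{ij}=0$, and $Q$ is an irreducible generator.
\end{proof}

Let $\Xi_*=[Y_*\ \xi_*]$ consist of the first $d+1$ columns of the identity matrix, and put $x_*=x(\Xi_*)$. A \emph{word} is a finite product of matrices $e^{tH}$, where $H$ is a mode and $t\geq0$. Let $\mc V$ be the smallest subspace that contains~$x_*$ and is invariant under all $H_{(i)}^\wedge$. It has a computable rational basis. It is also the span of the vectors $gx_*\in\mc M$, where $g$ runs through the words. We define $\Sigma_P$ by the generator~$Q$ and the rational matrices
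\[
A_i=(H_{(i)}^\wedge+\sigma_iI)\big|_{\mc V}.
\]

\section{Proof}\label{sec:proof}

This section proves Theorem~\ref{thm:main}. We use the Lyapunov function
\[
U_i(x)=\int_\Omega\rho_i(z)\,h(K(x,z))\,dz,\qquad x\in\mc M .
\]
It is continuous, for the same reason as~$\psi$. Each $\rho_i$ is positive in the interior of~$\Omega$. By Lemma~\ref{lem:kernel}(i), homogeneity, and compactness, there is $C>0$ such that, on~$\mc M$,
\begin{equation}\label{eq:comparison}
\begin{aligned}
&C^{-1}\lVert x\rVert^p\leq U_i(x)\leq C\lVert x\rVert^p&&\text{if $p$ is odd},\\
&\big|U_i(x)-\log\lVert x\rVert\big|\leq C&&\text{if }p=0 .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:martingale}
If $x_0\in\mc M\cap\mc V$, then the solution of $\Sigma_P$ stays in $\mc M$, and
\begin{equation}\label{eq:martingale}
U_{r(t)}(x(t))+\int_0^t\delta_{r(s),i_+}\psi(x(s))\,ds
\end{equation}
is a martingale.
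\end{proposition}

\begin{proof}
The vector $x(t)$ is a positive multiple of $gx_0$ for a word~$g$, so it lies in~$\mc M$. Fix~$i$, write $H=H_{(i)}$, and let $h_\theta(s)=h(\sqrt{s^2+\theta})$ for $\theta>0$. Along $\dot x=A_ix$, Lemma~\ref{lem:kernel}(iii) and the absence of flux give
\[
\frac d{dt}\int_\Omega\rho_ih_\theta(K)=\int_\Omega\Big(-\dv(\rho_iF_H)\,h_\theta(K)+(\gamma_H+\sigma_i)\rho_i\,Kh'_\theta(K)\Big).
\]
We integrate over a time interval and let $\theta\to0$. Dominated convergence applies because $x\mapsto h(K(x,\cdot))$ is continuous into $L^1(\Omega)$. If $p$ is odd, then $Kh'_\theta(K)\to p\,h(K)$. If $p=0$, then $Kh'_\theta(K)\to1$ boundedly almost everywhere, and $\int_\Omega(\gamma_H+\sigma_i)\rho_i=0$. In both cases, $U_i$ has the continuous derivative
\[
\dot U_i=-\int_\Omega(\mc D_H\rho_i-p\sigma_i\rho_i)\,h(K)
\]
along the flow. By~\eqref{eq:balance} and~\eqref{eq:psi},
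\[
\dot U_i(x)+\sum_jq_{ij}U_j(x)=-\delta_{i,i_+}\psi(x).
\]
On a bounded time interval, $x(t)$ stays in a deterministic compact subset of~$\mc M$. The assertion therefore follows from Dynkin's formula.
\end{proof}

The next two lemmas decide whether the integral in~\eqref{eq:martingale} vanishes.

\begin{lemma}\label{lem:no}
If $P$ is not solvable, then $\psi(gx_*)=0$ for every word~$g$.
\end{lemma}

\begin{proof}
Write $y\in\HH^d$ as $(y_1,y_\perp)$, and define
\begin{align*}
\mc U&=\{y\in\HH^d:|y_1|\leq1,\ \lVert y_\perp\rVert\leq1,\ |vGy|\leq1\text{ for all }G\in\mc G\},\\
\mc B&=\{X\in\mc X:|y^*Xy'|\leq1\text{ for all }y,y'\in\mc U\}.
\end{align*}
Both sets are closed and convex, and $\mc U$ is invariant under right multiplication by quaternions of modulus at most one. By Lemma~\ref{lem:parameters}(iv), the elements of $\mc G$ have norm at most one, $\mc U$ lies between the balls of radii $1/2$ and~$2$, and $S\subset\mc B$. We have $X_+\in\mc B$, since $|y^*X_+y'|=|vy||vy'|$. By~\eqref{eq:solvable} and Lemma~\ref{lem:parameters}(iv), $0\leq vGu\leq1$ for all $G\in\mc G$. Hence $u\in\mc U$.

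We claim that, for every mode, a solution $X(t)$ of~\eqref{eq:riccati} starting in $\mc B$ exists for all $t\geq0$ and stays in~$\mc B$. For $H_a$ and $H_+$ this follows from convexity. For a matrix $H(D,0,0)$ we have $X(t)=e^{tD^*}X(0)e^{tD}$, so it suffices that $e^{tD}$ preserve~$\mc U$. This is clear for the computing modes. It also holds if $D=\kappa(E-I)$ with $E\,\mc U\subset\mc U$, because then $e^{tD}$ is an infinite convex combination of powers of~$E$. Taking $E=D_b/\kappa$ covers~$H'_b$, and taking $E=ue_1^\top$ covers $H(\kappa D_u,0,0)$.

Since $D_uu=0$, the feedback mode is the sum of the commuting matrices
\begin{equation}\label{eq:split}
H(-\tfrac12I,0,u\ii u^*)\qquad\text{and}\qquad H(\kappa D_u,0,0).
\end{equation}
It remains to treat the first, for which $\dot X=-X-Xu\ii u^*X$. With $X=X(0)$ and $\theta=1-e^{-t}$, the solution is
\[
X(t)=(1-\theta)\Big(X-\theta Xu\,(\theta u^*Xu-\ii)^{-1}u^*X\Big).
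\]
If $X\in\mc B$, then $|\theta u^*Xu-\ii|\geq1-\theta>0$. So the solution exists, and $|y^*X(t)y'|\leq(1-\theta)+\theta=1$ for $y,y'\in\mc U$. This proves the claim.

Let $X\in S$. By the claim and Lemma~\ref{lem:kernel}(ii), we have $R(X)g=\Gamma R(\tilde X)$ with $\Gamma$ invertible and $\tilde X\in\mc B$. Then $R(X)gY_*=\Gamma$ is invertible, and Proposition~\ref{prop:psi}(i) applies.
\end{proof}

\begin{lemma}\label{lem:yes}
If $P$ is solvable, then for every $x\in\mc M$ there is a word~$g$ such that $\psi(gx)>0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:solvable}, there is $G\in\mc G$ such that $y=Gu$ satisfies $vy>1$. Choose $t>0$ with $\theta=1-e^{-t}=1/(vy)$, and consider the word
\[
g_1=e^{tH_+}\diag\big((G^*)^{-1},G\big)\,e^{tH_{\mathrm f}} .
\]
Multiplying $R(X)$ by the first two factors gives $\Gamma R(\tilde X)$, where $\Gamma$ is a constant invertible matrix and $\tilde X=G^*((1-\theta)X+\theta X_+)G$. By the splitting~\eqref{eq:split}, the matrix $e^{tH_{\mathrm f}}Y_*$ has upper half~$I$ and lower half $\theta u\ii u^*$, up to an invertible right factor. Since $u^*\tilde Xu=(1-\theta)y^*Xy+\theta^{-1}\ii$, there is $c>0$ such that
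\[
\Det R(X)g_1Y_*=c\,|1+\theta\ii u^*\tilde Xu|=c\,\theta(1-\theta)\,|y^*Xy| .
\]
Proposition~\ref{prop:psi}(ii) now shows that $\psi(g_1x')>0$ whenever $x'$ comes from a frame of the form $[Y_*\Gamma'\ \ \xi']$ with $\Gamma'$ invertible.

Let $x=x([Y\ \xi])$ be arbitrary. By Lemma~\ref{lem:kernel}(i), there is an interior point~$X$ of~$S$ at which $R(X)Y$ is invertible. Fix a vertex~$X_a$. We can reach $X$ from $X_a$ by moving towards each of the other vertices in turn for a finite time. By Lemma~\ref{lem:kernel}(ii), there is thus a word~$g_2$ such that $R(X_a)g_2Y$ is invertible. Moreover,
\[
e^{-s/2}e^{sH_a}g_2Y=\begin{bmatrix}I&(1-e^{-s})X_a\\0&e^{-s}I\end{bmatrix}g_2Y\longrightarrow Y_*R(X_a)g_2Y\qquad(s\to\infty).
\]
Orthonormalize the frames $e^{sH_a}g_2[Y\ \xi]$ and pass to a convergent subsequence. We find that positive multiples of $e^{sH_a}g_2x$ converge to a vector~$x'$ of the form above. By the continuity and homogeneity of~$\psi$, the word $g=g_1e^{sH_a}g_2$ has the required property for some~$s$.
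\end{proof}

We are ready to complete the reduction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $\Sigma_P$ is stable if and only if $P$ is solvable.

Suppose that $P$ is not solvable, and take $x_0=x_*$. By Proposition~\ref{prop:martingale} and Lemma~\ref{lem:no}, the process $U_{r(t)}(x(t))$ is a martingale. If $p$ is odd, then \eqref{eq:comparison} gives $\EE[\lVert x(t)\rVert^p]\geq C^{-2}\lVert x_*\rVert^p$ for all~$t$. So $\Sigma_P$ is not exponentially $p$th mean stable. If $p=0$, then \eqref{eq:comparison} shows that the martingale, sampled at integer times, has bounded increments. Such a martingale almost surely either has a finite limit or is unbounded above. Hence $x(t)\to0$ has probability zero, and $\Sigma_P$ is not almost surely stable.

Suppose that $P$ is solvable. For $r(0)=i$ and $x(0)=x\in\mc M\cap\mc V$, define
\[
\Psi_T(i,x)=\EE\Big[\int_0^T\delta_{r(s),i_+}\psi(x(s))\,ds\Big].
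\]
This function is continuous in~$x$, homogeneous of degree~$p$, and nondecreasing in~$T$. Take the word given by Lemma~\ref{lem:yes}. Since $Q$ is irreducible and every mode occurs, the following event has positive probability: the process~$r$ visits the modes of this word in the required order for nearly the required times, spends arbitrarily little time in the connecting states, and then enters~$i_+$. Since $\psi$ is continuous and nonnegative, $\Psi_T(i,x)>0$ for some~$T$. By the compactness of the set of unit vectors in $\mc M\cap\mc V$, there are $T,c>0$ such that $\Psi_T(i,x)\geq c\lVert x\rVert^p$ for all $i$ and all $x\in\mc M\cap\mc V$.

Let $x_0\in\mc M\cap\mc V$, put $V_j=U_{r(jT)}(x(jT))$, and let $\mc F_j$ be the history up to time~$jT$. Proposition~\ref{prop:martingale} and the Markov property give
\[
\EE[V_{j+1}\mid\mc F_j]\leq V_j-c\lVert x(jT)\rVert^p .
\]
If $p$ is odd, the right-hand side is at most $(1-c/C)V_j$, so $\EE[\lVert x(jT)\rVert^p]$ decays exponentially. If $p=0$, then $V_j+cj$ is a supermartingale with bounded increments. Azuma's inequality and the Borel--Cantelli lemma give $\limsup_jV_j/j\leq-c$, so $x(jT)$ decays exponentially with probability one. Between sampling times, $\lVert x(t)\rVert$ changes by a bounded factor. Finally, $\mc V$ has a basis contained in~$\mc M$, and the conclusions extend to all $x_0\in\mc V$ by linearity. Thus $\Sigma_P$ is stable.

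The map $P\mapsto\Sigma_P$ is computable. For the integers $l$ and $\tau$ of Lemma~\ref{lem:mrdp}, the number~$d$ is fixed. By appending a block~$-I$ to every~$A_i$, we bring the dimension to $n=\binom{8d}{4d+1}$ without affecting stability. If the systems that are not stable formed a semidecidable set, so would the unsolvable polynomials. This contradicts Lemma~\ref{lem:mrdp}.
\end{proof}

\section{Conclusion}

We have shown that exponential $p$th mean stability of continuous-time Markov jump linear systems is decidable exactly for even~$p$, and that almost sure stability is undecidable. For odd moments and for almost sure stability, no hierarchy of effective criteria detects every unstable system. The unstable systems in our construction have growth rate exactly zero, so the theorem does not restrict methods that approximate the growth rate or assume a margin. The dimension that we obtain is very large, and the question of decidability in small dimensions is not addressed here.

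\end{document}
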